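# A Quantile Guarantee for Stochastic Submodular Maximization and Near-Optimal Regret at Every Budget with Independent Volatile Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual combinatorial bandits with volatile arms under matroid constraints of rank at most $B$. The reward is a known monotone, lattice-submodular function of the independent random qualities of the chosen arms. We show that the randomness of the qualities can pay for learning them.

For known, finitely supported quality laws, we give a polynomial-time non-adaptive algorithm with expected reward at least $\int_0^\infty(1-e^{-\Pr(Y>y)})\,dy-\epsilon$, where $Y$ is the reward of any adaptive policy. The integral exceeds the classical $(1-1/e)\mathbb EY$ by a constant times the dispersion of $Y$. This surplus cancels the first-order effect of estimation error.

The resulting polynomial-time learner competes over $T$ rounds with $1-1/e$ times the adaptive optimum, plus any fixed fraction (less than one) of the surplus. With $K$ contexts and rewards in $[0,1]$, its regret is $O(K\log^4(BT))$. The best earlier bound we know against the adaptive optimum is $\tilde O(\sqrt{KT})$, for $K$ fixed arms. With Lipschitz rewards and quality laws that are $\alpha$-Hölder on $[0,1]^D$ in Wasserstein distance ($\alpha\le1$), the regret is
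$$\tilde O\big(BT^{1-\alpha/D}+(BT)^{D/(\alpha+D)}\big).$$
Both bounds are optimal up to logarithms at every budget, even with unlimited computation (the first for $7\le K\le T$).

If the reward is instead evaluated at the mean qualities, learners with polynomially many value queries have regret $\Omega(BT^{D/(\alpha+D)})$. This holds with sufficiently many arms and budgets between a constant and $T^{\alpha/(\alpha+D)}$.

## 1 Introduction

A crowdsourcing platform meets a new pool of workers each day, sees a context for each, and hires a few whose contributions overlap. Chen, Xu and Lu [1] modeled this as a contextual combinatorial multi-armed bandit (CC-MAB) with volatile arms and submodular reward. They measured regret against $1-1/e$ times the value of the best set, and proved a bound with leading order $BT^{(2\alpha+D)/(3\alpha+D)}\log T$. The underlying question is what learning really costs once the factor $1-1/e$ has been accepted, and whether an efficient learner must pay more.

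One step in [1] replaces the expected reward by the reward of the expected qualities. This is exact for multilinear rewards with independent qualities. It is not exact for the Dixit–Stiglitz reward $(\sum_m r_m^p)^{1/p}$ used in their experiments. Undoing that step turns out to help the learner.

The reason is a new offline guarantee. For a bounded random variable $Y\ge0$ with quantile function $q_Y$, define
$$\Psi(Y)=\int_0^\infty\big(1-e^{-\Pr(Y>y)}\big)\,dy=\int_0^1e^{s-1}q_Y(s)\,ds. \tag{1}$$
The weights $e^{s-1}$ have total mass $1-1/e$ but favor the high quantiles. We show that one can efficiently earn $\Psi(Y)$, up to any additive error, when $Y$ is the reward of an optimal policy.

At a level $y$ exceeded with probability $p$, the surplus over the classical guarantee is of order $p(1-p)$. A change of measure with likelihood ratio near one moves $p$ by only a small multiple of $p(1-p)$. Thus the surplus appears exactly where estimation error could hurt.

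Our contributions, for independent qualities and monotone lattice-submodular rewards, are as follows. (i) We prove the offline guarantee for every matroid and against adaptive policies (Theorem 1). (ii) We use it to determine the minimax regret up to logarithms, at every budget and in polynomial time. We do so for bounded rewards with finitely many contexts, and for Lipschitz rewards with Hölder quality laws (Theorems 2–4). (iii) We show that the second rate depends on randomness in the reward. When the reward is evaluated at the means, efficient learners lose a further factor $B^{\alpha/(\alpha+D)}$, up to logarithms, over a polynomial range of budgets (Theorem 5).

### 1.1 Difference from Existing Results

***Contextual combinatorial bandit with volatile arms***: For $\alpha=1$, Nika, Elahi and Tekin [2] improved the bound of [1] to $\tilde O(BT^{(\bar D+1)/(\bar D+2)+\epsilon})$, where $\bar D\le D$ depends on the instance. They later treated Gaussian process models [3]. These works assume that the expected reward depends only on the means. We let it depend on the whole laws, but we require independence and a somewhat stronger form of submodularity. Our refining partition follows [2, 4].

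***Semi-bandit with distribution-dependent reward***: This setting was studied in [5, 6]. For stochastic submodular maximization with $K$ fixed arms and rewards in $[0,1]$, Hu and Ghuge [7] obtain approximation regret $\tilde O(\sqrt{KT})$; see also [8]. Theorem 2 replaces $\sqrt T$ by logarithms. Lowering an empirical distribution by a Bernstein term, and comparing it with a nearby auxiliary law, are ideas of Guo et al. [9, 10]. The loss in those analyses is linear in a statistical distance. Our surplus removes that term.

***Fast rates from a spare approximation ratio***: Regret can be much smaller at a factor strictly below that of the offline algorithm. Quinn and Aggarwal [11] develop this for adversarial full-bandit feedback. They obtain a horizon-free bound of order $KB^3$ at $1-1/e$ under a cardinality constraint. For a fixed budget, that mechanism already suggests the exponent $D/(\alpha+D)$. However, the spare ratio of greedy is only of order $1/B$. Our surplus has a different source, and Theorem 5 shows that a spare ratio alone cannot give our bound.

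***Stochastic submodular maximization***: Asadpour and Nazerzadeh [12] extended continuous greedy [13] to earn $1-1/e-\epsilon$ times the adaptive optimum. Theorem 1 strengthens this guarantee. We borrow no-regret learning of greedy stages from [14], and exponential weights from non-oblivious search [15, 16]. The new step is to make all stages share one feasibility constraint, so that different stages can compete with different outcomes of the comparator. Rubinstein and Zhao [17] showed that a random *budget* improves the greedy ratio, which is the closest phenomenon we know.

Section 2 sets up the problem and gives the offline guarantee. Section 3 presents the learner and its regret, Section 4 gives lower bounds, and Section 5 concludes. Proofs are in the appendices.

## 2 Preliminaries and Problem Formulation

There are $T\ge2$ rounds. In round $t$, the learner is shown:

- a finite arm set $\mathcal M^t$ with contexts $x_m^t$;
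- a matroid of feasible sets, of rank at most $B$, in which every single arm is feasible;
- a reward function $u^t:[0,1]^{\mathcal M^t}\to\mathbb R_+$, accessible through value queries.

These may depend arbitrarily on the past. The constraint $|S|\le B$ is the uniform matroid.

Given the past, the qualities $r_m^t\in[0,1]$ are independent with unknown laws $\nu(x_m^t)$. The learner picks a feasible set $S^t$, observes the qualities in it, and earns $u^t(r^t,S^t)$. Here $u(r,S)$ is the value of $u$ after the entries of $r$ outside $S$ are set to zero. The following assumption holds throughout.

**Assumption 1** (Submodular Reward). *Each reward function is Borel and nondecreasing, with $u(0)=0$ and*
$$u(r\vee r')+u(r\wedge r')\le u(r)+u(r'),$$
*where $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum.*

This is the model of [12], and it implies the diminishing returns condition of [1]. It covers sums of Dixit–Stiglitz terms, the maximum quality, and probabilistic coverage.

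An *adaptive policy* knows the laws and builds a feasible set $O$ one arm at a time, seeing each chosen quality before its next choice. It may randomize. Let $\mathrm{ADAPT}^t$ be the supremum of its expected reward, and let $\mathrm{OPT}^t\le\mathrm{ADAPT}^t$ be the best expected reward of a fixed feasible set.

Suppose first that the arms have known, finitely supported laws $\pi_m$, and that $u\le V$. Put $E=\{(m,s):\pi_m(s)>0\}$. For $A\subseteq E$, let $f(A)$ be the value of $u$ when each arm has its largest quality listed in $A$, or zero if none is listed. Define
$$\mathcal P=\big\{(\chi_m\pi_m(s))_{(m,s)\in E}:\chi\text{ lies in the matroid polytope}\big\}.$$
For $z\in\mathbb R_+^E$, let $Z(z)$ contain each $a\in E$ independently with probability $1-e^{-z_a}$.

---
**Algorithm 1** Staged Greedy

1. Set $I=\lceil2V/\epsilon\rceil$ and $w_k=(1+1/I)^{k-1-I}$.
2. Let $\mathcal Y=\{(y_1,\dots,y_I):y_k\in\mathbb R_+^E,\ y_1+\dots+y_I\in\mathcal P\}$.
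3. Run online linear maximization over $\mathcal Y$ (see Appendix A). At iterate $y$, draw $Z_k\sim Z(y_1+\dots+y_k)$ and give coordinate $(k,a)$ the gain $w_k[f(Z_k\cup\{a\})-f(Z_k)]$.
4. Choose an iterate uniformly at random and round its vector $\chi$ to a feasible set $S$.
---

**Theorem 1** (Quantile Guarantee). *Suppose Assumption 1 holds, $u\le V$, and the qualities are independent with known, finitely supported laws. Algorithm 1 runs in time polynomial in $|E|$ and $V/\epsilon$. For every adaptive policy, with reward $Y$, its output satisfies*
$$\mathbb E\,u(r,S)\ge\Psi(Y)-\epsilon.$$

*Proof.* See Appendix A. □

The function $1-e^{-p}-(1-1/e)p-p(1-p)/(2e)$ is concave on $[0,1]$ and vanishes at both ends. Hence
$$1-e^{-p}\ge(1-1/e)p+\frac{p(1-p)}{2e}. \tag{2}$$
Integrating, with $Y^\circ$ an independent copy of $Y$, gives
$$\Psi(Y)\ge(1-1/e)\,\mathbb EY+\frac1{4e}\,\mathbb E|Y-Y^\circ|.$$
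The gain can be large. If $Y$ is nonzero with probability at most $1/10$, then (1) gives $\Psi(Y)\ge0.95\,\mathbb EY$.

The learner will spend a fraction $\eta\in(0,1]$ of the surplus and keep the rest. Define
$$\Psi_\eta(Y)=(1-\eta)\Psi(Y)+\eta(1-1/e)\mathbb EY.$$
Let $\mathrm{Val}_\eta^t$ be the supremum of $\Psi_\eta(Y)$ over adaptive policies in round $t$. The regret is
$$R_\eta(T)=\mathbb E\sum_{t=1}^T\big[\mathrm{Val}_\eta^t-u^t(r^t,S^t)\big]. \tag{3}$$
We have $(1-1/e)\mathrm{ADAPT}^t\le\mathrm{Val}_\eta^t\le\mathrm{ADAPT}^t$, so (3) is at least the regret defined in [1].

The constant $1-1/e$ cannot be raised uniformly in $B$. Repeating the adaptivity-gap example of [12, Section 3.1] forces linear regret against $\rho\,\mathrm{ADAPT}^t$ for any $\rho>1-1/e$ and suitably large $B$.

## 3 Contextual Combinatorial MAB with Staged Greedy

### 3.1 Algorithm Structure

Our learner, SG-MAB, uses the parameters
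$$N=BT,\qquad \ell=5\ln(2N),\qquad n_0=2\cdot10^5\,\ell^3/\eta^2.$$
It assigns each arriving arm $m$ a collection of $n_m$ past observations and a bias bound $\Delta_m$. There are two versions of this assignment.

*Finitely many contexts.* Rewards are scaled to be at most $1$ on feasible sets. An arm uses all observations of its own context, with $\Delta_m=0$. Let $W(S)=\sum_{m\in S}1/\max(1,n_m)$. The round is *under-explored* if some feasible set has $W(S)>1/n_0$. The *exploration set* is a feasible maximizer of $W$.

*Hölder contexts.* Observations are rounded down to multiples of $1/N$. Let $J\ge0$ be the largest integer with
$$2^{JD}(B+2^{J\alpha})\le N. \tag{4}$$
For $0\le j\le J$, partition $[0,1]^D$ into nested dyadic cubes of side $2^{-j}$. Each observation is stored in all cubes containing its context. A level-$j$ cube is *explored* once it holds at least $k_j=n_0(B+2^{j\alpha})$ observations.

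The round is under-explored if the root cube is not explored, and the exploration set is then any basis of the matroid. Otherwise each arm uses the deepest explored cube containing its context. If that cube has level $j$, then $\Delta_m=\min\{1,LD^{\alpha/2}2^{-j\alpha}+1/N\}$, with $L$ and $\alpha$ as in Assumption 3 below.

In both versions, every round that is not under-explored satisfies
$$\sum_{m\in S}\frac1{n_m}\le\frac1{n_0}\quad\text{for all feasible }S. \tag{5}$$
In such a round, let $\hat G_m(s)$ be the fraction of the observations of arm $m$ that exceed $s\in[0,1]$. Write $\kappa_m=\sqrt{\ell/n_m}$ and $\sigma(p)=\sqrt{p(1-p)}$, and set
$$G_m(s)=\min\{p\in[0,1]:p+3\kappa_m\sigma(p)+2\kappa_m^2\ge\hat G_m(s)\},\qquad \beta_m=\Delta_m+\frac{n_0}{n_m}. \tag{6}$$
The minimum is a nondecreasing function of $\hat G_m(s)$ and vanishes when $\hat G_m(s)$ does. So $G_m$ is the tail of a law $\pi_m$ supported on the observations and zero. Write $\beta(S)=\sum_{m\in S}\beta_m$.

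---
**Algorithm 2** SG-MAB

For $t=1,\dots,T$:

1. Observe the arms, contexts, matroid and reward function.
2. If the round is under-explored, play the exploration set. ▷ *Exploration*
3. Otherwise, play the output of Algorithm 1 for the laws $\pi_m$, the reward $u^t(r,S)+3\beta(S)$ and accuracy $1/T$. ▷ *Exploitation*
4. Store the observed qualities.
---

Theorem 1 allows the bonus in step 3. Indeed, encode a quality $r$ as $v=(1+r)/2$ and use the reward $u((2v-1)_+)+3\sum_m\beta_m\mathbf 1\{v_m>0\}$, which satisfies Assumption 1.

### 3.2 Parameter Design and Regret Analysis

The value of $n_0$ is chosen so that, under (5), the joint law of an entire selected set is nearly known up to a likelihood ratio close to one. The surplus absorbs that uncertainty. An arm with $n$ observations then costs $\tilde O(1/n)$ plus its bias, instead of $\tilde O(1/\sqrt n)$ plus its bias.

Below, $C$ is an absolute constant. The learner knows $B$, $T$ and the constants in the relevant assumption.

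**Assumption 2** (Finitely Many Contexts). *There are $K$ possible contexts, and $u^t(r,S)\le u^{\max}$ for all $r$ and all feasible $S$.*

**Theorem 2** (Regret with Finitely Many Contexts). *Under Assumptions 1 and 2, SG-MAB satisfies*
$$R_\eta(T)\le C\eta^{-2}\,u^{\max}K\ln^4(BT).$$

*Proof.* See Appendix B. □

No continuity of the reward is needed, and any number of arms may share a context. For rewards in $[0,1]$, the budget enters only through a logarithm.

**Assumption 3** (Hölder Condition). *Contexts lie in $[0,1]^D$. For some $L>0$ and $\alpha\in(0,1]$,*
$$W_1(\nu(x),\nu(x'))\le L\|x-x'\|_2^\alpha,\qquad |u^t(r)-u^t(r')|\le\|r-r'\|_1,$$
*where $W_1$ is the Wasserstein distance.*

**Theorem 3** (Regret with Hölder Contexts). *Under Assumptions 1 and 3, for all $B\ge1$ and $T\ge2$, SG-MAB satisfies*
$$R_\eta(T)\le C\eta^{-2}(1+LD^{\alpha/2})\Big(BT^{1-\frac\alpha D}+(BT)^{\frac D{\alpha+D}}\Big)\ln^4(BT).$$

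*Proof.* See Appendix B. □

The bound does not depend on the number of available arms. Its second term dominates when $B\le T^{\alpha/D}$.

Condition (5) asks for about $B$ observations per cube. Any learner can be made to spend that many, because it must commit to $B$ arms before seeing feedback. This is why efficiency costs only logarithms.

For Bernoulli qualities, the condition on $\nu$ is exactly the Hölder condition of [1]. For multilinear rewards, the learner can replace each observation $r$ by a Bernoulli($r$) draw without changing the expected reward of any set. In that case Hölder continuity of the means can replace the condition on $\nu$, for the regret defined in [1].

### 3.3 Complexity Analysis

In an exploitation round, $|E|\le|\mathcal M^t|(N+1)$ and $\beta_m\le2$. Each arm alone has reward at most $1$, so by subadditivity we may take $V=7|\mathcal M^t|$. Exploration sets are found by the matroid greedy algorithm. Each round therefore uses a number of arithmetic operations, value queries and independence queries polynomial in $|\mathcal M^t|$, $B$ and $T$. We have not optimized the constants or the degree.

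## 4 Lower Bounds

The rates cannot be improved by weakening the benchmark to any fixed fraction of the best fixed set.

**Theorem 4** (Regret Lower Bound). *Fix $\rho\in(0,1]$, $B\ge1$, $T\ge2$ and any learner. Consider instances with constraint $|S|\le B$, additive rewards, Bernoulli qualities and $\lceil4/\rho\rceil B$ arms per round. Measure regret against $\rho\,\mathrm{OPT}^t$.*

*(a) Some such instance satisfies Assumption 3 and has regret at least $c\,(BT^{1-\alpha/D}+(BT)^{D/(\alpha+D)})$, where $c=c(\rho,\alpha,D,L)>0$.*

*(b) If $K\ge\lceil4/\rho\rceil$, some such instance satisfies Assumption 2 and has regret at least $c(\rho)\,u^{\max}\min(K,T)$, where $c(\rho)>0$.*

*Proof.* See Appendix C. □

Now consider the *mean model*. The learner observes Bernoulli qualities with means $\mu_m^t$, but earns $u^t(\mu^t,S^t)$. It is compared with $(1-1/e)\max_{|S|\le B}u^t(\mu^t,S)$.

**Theorem 5** (Cost of Replacing Qualities by Means). *Fix $\alpha,D,L$ and an integer $c\ge1$, and put $B_0=256(c+4)$. Let $T$ be sufficiently large, let $B_0\le B\le T^{\alpha/(\alpha+D)}$, and let $M\ge\max(T,4B^6)$ be even. In the mean model, every learner making at most $M^c$ value queries per round has regret $\Omega(BT^{D/(\alpha+D)})$ on some instance with $M$ arms per round satisfying Assumptions 1 and 3.*

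*Proof.* See Appendix C. □

In this range, Theorem 3 gives $\tilde O((BT)^{D/(\alpha+D)})$ for the same class of reward functions evaluated at the realized qualities.

## 5 Conclusion

For independent qualities and lattice-submodular rewards, the $1-1/e$ guarantee has a quantile refinement that can be attained in polynomial time. The refinement is large enough to absorb first-order estimation error. It yields minimax regret up to logarithms at every budget, in the two settings of Section 3. Our fast rates require $\eta>0$ and do not cover correlated qualities or unknown reward functions. Finding a fast combinatorial algorithm with the guarantee of Theorem 1 is left open.

# Supplementary Material

## A Proof of Theorem 1

We use two published tools.

- *Online conditional gradient* [18]. Consider a compact convex set of diameter $d$ and linear gains of norm at most $g$. There is a deterministic algorithm, using one linear optimization per step, whose regret after $n$ steps is $O(dgn^{3/4})$.
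- *Matroid rounding* [13, 19]. Given $\chi$ in a matroid polytope, one can sample a feasible set $S$ in polynomial time such that $\mathbb EF(S)\ge\mathbb EF(S_\chi)$ for every monotone submodular $F$. Here $S_\chi$ contains each $m$ independently with probability $\chi_m$.

The set function $f$ is monotone with $f(\emptyset)=0$. It is also submodular: the quality vector of a union is the maximum of the two vectors, and that of an intersection is at most their minimum. Put $\Phi(z)=\mathbb Ef(Z(z))$.

**Lemma 1** (Staged Comparison). *Let $X\subseteq E$ be a random set with $\mathbb E\mathbf 1_X\in\mathcal P$. Let $U$ be uniform on $[0,1]$ and arbitrarily dependent on $X$. With polynomially many iterations, the iterate $y$ chosen by Algorithm 1 satisfies*
$$\mathbb E\,\Phi(y_1+\dots+y_I)\ge\mathbb E[e^{U-1}f(X)]-\epsilon.$$

*Proof of Lemma 1.* Differentiation gives
$$\partial_a\Phi(z)=\mathbb E[f(Z(z)\cup\{a\})-f(Z(z))].$$
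By submodularity, this is nonincreasing in $z$. By submodularity and monotonicity, every $A\subseteq E$ satisfies
$$\sum_{a\in A}\partial_a\Phi(z)\ge f(A)-\Phi(z). \tag{7}$$

Let $A_k$ be the event $(k-1)/I<U\le k/I$, and define $y_k^*=\mathbb E[\mathbf 1_X\mathbf 1_{A_k}]$. These vectors sum to $\mathbb E\mathbf 1_X$, so $y^*\in\mathcal Y$.

For any $y\in\mathcal Y$, write $z_k=y_1+\dots+y_k$. Inequality (7) and the monotonicity of the gradient give, respectively,
$$\langle\nabla\Phi(z_k),y_k^*\rangle\ge\mathbb E[f(X)\mathbf 1_{A_k}]-\frac{\Phi(z_k)}I,\qquad \langle\nabla\Phi(z_k),y_k\rangle\le\Phi(z_k)-\Phi(z_{k-1}).$$
Let $\Gamma(y)=(w_k\nabla\Phi(z_k))_{k\le I}$. Since $w_k(1+1/I)=w_{k+1}$,
$$\langle\Gamma(y),y^*-y\rangle\ge\sum_kw_k\mathbb E[f(X)\mathbf 1_{A_k}]-\sum_k\big[w_{k+1}\Phi(z_k)-w_k\Phi(z_{k-1})\big].$$
The last sum telescopes to $\Phi(z_I)$. On $A_k$ we have $w_k\ge e^{(k-1)/I-1}\ge e^{-1/I}e^{U-1}$. Therefore
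$$\Phi(z_I)\ge\mathbb E[e^{U-1}f(X)]-\frac VI-\langle\Gamma(y),y^*-y\rangle. \tag{8}$$

The gain vector of Algorithm 1 has conditional mean $\Gamma(y)$ and norm at most $V\sqrt{I|E|}$. The set $\mathcal Y$ has diameter at most $\sqrt{2|E|}$.

To maximize a linear function over $\mathcal Y$, assign each element of $E$ to a stage where its coefficient is largest. The remaining linear problem over $\mathcal P$ is solved by the matroid greedy algorithm.

Thus polynomially many steps of online conditional gradient make the expected average of $\langle\Gamma(y),y^*-y\rangle$ at most $\epsilon/2$. Averaging (8) and using $V/I\le\epsilon/2$ proves the lemma. □

*Proof of Theorem 1.* Let the policy select $O$, and put $X=\{(m,r_m):m\in O\}$, so that $f(X)=Y$. The event $m\in O$ is independent of $r_m$. Hence
$$\Pr((m,s)\in X)=\Pr(m\in O)\,\pi_m(s),$$
and $\mathbb E\mathbf 1_X\in\mathcal P$. Let $U$ be the rank of $Y$ in its distribution, randomized within atoms. Then $U$ is uniform and $Y=q_Y(U)$ almost surely, so $\mathbb E[e^{U-1}f(X)]=\Psi(Y)$.

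It remains to round a point $z=(\chi_m\pi_m(s))$. In $Z(z)$, the quality of arm $m$ exceeds $s\ge0$ with probability
$$1-e^{-\chi_m\Pr(r_m>s)}\le\chi_m\Pr(r_m>s).$$
Independence and monotonicity give $\Phi(z)\le\mathbb Eu(r,S_\chi)$. Matroid rounding, applied to the monotone submodular function $S\mapsto\mathbb Eu(r,S)$, and Lemma 1 complete the proof. □

## B Proofs of Theorems 2 and 3

We have $\Psi_\eta(Y)=\int_0^\infty\psi_\eta(\Pr(Y>y))\,dy$, where
$$\psi_\eta(p)=(1-\eta)(1-e^{-p})+\eta(1-1/e)p.$$
The derivative of $\psi_\eta$ lies in $[1/e,1]$. Thus, for nonnegative $Y$ and $Z$,
$$\mathbb EZ/e\le\Psi_\eta(Y+Z)-\Psi_\eta(Y)\le\mathbb EZ. \tag{9}$$
Throughout this appendix, $\theta=\eta/11$ and $\lambda=2\ell/\theta\ge10$.

The first lemma shows that a likelihood ratio within $\theta$ of one causes no loss at all.

**Lemma 2** (Change of Measure). *Let $P$ and $Q$ be probability measures with $\Lambda=dQ/dP$, and let $0\le Y\le V$. Then*
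$$\Psi_\eta^Q(Y)\le\Psi^P(Y)+V\xi,\qquad\text{where }\xi=\mathbb E_P(|\Lambda-1|-\theta)_+.$$

*Proof of Lemma 2.* For an event $A$, let $p=P(A)$ and $p'=Q(A)$. Then
$$|p'-p|=\big|\mathbb E_P[(\Lambda-1)(\mathbf 1_A-p)]\big|\le2\theta p(1-p)+\xi.$$
By (2), $1-e^{-p}-\psi_\eta(p)\ge\eta p(1-p)/(2e)\ge2\theta p(1-p)$. Hence
$$\psi_\eta(p')\le\psi_\eta(p)+|p'-p|\le1-e^{-p}+\xi.$$
Take $A=\{Y>y\}$ and integrate over $[0,V]$. □

For an arm $m$, let $\bar\nu_m$ be the average of the laws from which its $n_m$ stored observations were drawn. Let $\bar G_m(s)=\bar\nu_m((s,1])$. Under Assumption 2, $\bar\nu_m=\nu(x_m)$. Under Assumption 3, convexity of $W_1$ gives $W_1(\nu(x_m),\bar\nu_m)\le\Delta_m$.

**Lemma 3** (Confidence). *Assume $K\le T$ in the finite case. With probability at least $1-1/N$, in every exploitation round and for all $m$ and $s$,*
$$|\hat G_m(s)-\bar G_m(s)|\le3\kappa_m\sigma(\bar G_m(s))+2\kappa_m^2. \tag{10}$$

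*Proof of Lemma 3.* In the finite case we use [10, Lemma 23], in the form recorded in [7]. For $n$ i.i.d. samples with distribution function $F$, with probability at least $1-\delta$, simultaneously for all $s$,
$$|\hat F(s)-F(s)|\le\sigma(F(s))\sqrt{\frac{2\ln(2n/\delta)}n}+\frac{\ln(2n/\delta)}n.$$
Apply this with $\delta=2ne^{-\ell}$ to each context and each $n\le N$. The total failure probability is at most $2N^3e^{-\ell}\le1/N$.

In the Hölder case, fix a cube and one of the $N$ relevant thresholds. Reveal the observations one at a time. Let $X_i$ indicate that the cube's $i$-th observation exceeds the threshold, and let $p_i$ be its conditional mean. For $|\gamma|\le1$,
$$\exp\Big(\gamma\sum_{i\le n}(X_i-p_i)-\gamma^2\sum_{i\le n}p_i(1-p_i)\Big)$$
is a supermartingale. Apply Ville's inequality at level $e^\ell$ for every $\gamma=\pm2^{-k}$ with $0\le k\le\lceil\log_2N\rceil$. There are at most $2T$ cubes, $N$ thresholds and $4N$ values of $\gamma$. The total failure probability is at most $8N^3e^{-\ell}\le1/N$.

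On the remaining event, concavity of $p(1-p)$ gives
$$|\hat G-\bar G|\le\gamma\sigma(\bar G)^2+\kappa^2/\gamma$$
for each positive grid value $\gamma$. If $\kappa\ge\sigma(\bar G)$, take $\gamma=1$. Otherwise take the largest grid value not exceeding $\kappa/\sigma(\bar G)$. In either case (10) follows. □

Next we split the estimation error into a small change of density and an event of probability $\tilde O(1/n_m)$.

**Lemma 4** (Tilting One Arm). *Suppose (10) holds for arm $m$ in an exploitation round. Then $G_m\le\bar G_m$. Moreover, there is a law $\pi_m'$ with density $1+h_m$ relative to $\pi_m$ such that*
$$|h_m|\le1/\lambda,\qquad \mathbb E_{\pi_m}h_m^2\le144\ell^2/n_m,$$
*and there is a coupling of $\bar r\sim\bar\nu_m$ and $r'\sim\pi_m'$ with $\Pr(\bar r>r')\le n_0/n_m$.*

*Proof of Lemma 4.* Drop the index $m$. By (10), $\bar G(s)$ is admissible in the minimum (6), so $d=\bar G(s)-G(s)\ge0$. Since $\sigma(\bar G)\le\sigma(G)+\sqrt d$, (6) and (10) give
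$$d\le6\kappa\sigma(G)+3\kappa\sqrt d+4\kappa^2.$$
Using $3\kappa\sqrt d\le d/2+9\kappa^2/2$, we get
$$\bar G\le G+12\kappa\sigma(G)+17\kappa^2. \tag{11}$$

Put $\tau=6\lambda\kappa$ and
$$H(v)=v+12\kappa\Big(\sqrt{v(1-v)+\tau^2}-\tau\Big).$$
Then $H(0)=0$, $H(1)=1$ and $|H'-1|\le6\kappa/\tau=1/\lambda$. So $H$ is a distribution function on $[0,1]$. Since $\tau^2\ge1/N$,
$$\int_0^1(H'-1)^2\le72\kappa^2\int_0^{1/2}\frac{dv}{v/2+\tau^2}=144\kappa^2\ln\Big(1+\frac1{4\tau^2}\Big)\le144\ell\kappa^2.$$

For a tail function $F$, let $Q_F(v)=\inf\{s\ge0:F(s)\le v\}$. Then $Q_F(v)>s$ exactly when $v<F(s)$. The map $Q_G$ sends the uniform law to $\pi$. Let $\pi'$ be the image of the law $H$ under the same map. Its density relative to $\pi$ is a conditional expectation of $H'$, which gives both bounds on $h$.

The tail of $\pi'$ is $G'=H\circ G$. By (11), $\bar G\le G'+\delta$, where
$$\delta=(72\lambda+17)\kappa^2\le n_0/n\le1.$$
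For uniform $U$, set $\bar r=Q_{\bar G}(U)$ and $r'=Q_{G'}((U-\delta)\bmod1)$. Then $\bar r\le r'$ whenever $U\ge\delta$. □

We can now bound the regret of one exploitation round.

**Lemma 5** (Bound for One Round). *Condition on the past and on the arrivals in an exploitation round where (10) holds. The chosen set $S$ satisfies*
$$\mathrm{Val}_\eta\le\mathbb E[u(r,S)+4\beta(S)]+2/T.$$

*Proof of Lemma 5.* Fix an adaptive policy, with selected set $O$ and reward $Y=u(r,O)$ under the true laws.

*Step 1: pass to the tilted laws.* Independently for each arm, couple $r_m\sim\nu(x_m)$, $\bar r_m\sim\bar\nu_m$ and $r_m'\sim\pi_m'$. Use an optimal $W_1$ coupling for the first pair and Lemma 4 for the second. In the finite case this means $r_m=\bar r_m$. Define
$$\zeta_m=|r_m-\bar r_m|+\mathbf 1\{\bar r_m>r_m'\},$$
so that $\mathbb E\zeta_m\le\beta_m$. We claim that
$$Y\le u(r',O)+\sum_{m\in O}\zeta_m.$$
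In the Hölder case this follows from monotonicity, the Lipschitz condition and $(r_m-r_m')_+\le\zeta_m$. In the finite case, either $r\le r'$ on $O$, or the sum is at least $1\ge Y$.

The event $m\in O$ is independent of the variables of arm $m$, so the sum has expectation at most $\mathbb E\beta(O)$. Applying both sides of (9) gives
$$\Psi_\eta(Y)\le\Psi_\eta(\tilde Y),\qquad\text{where }\tilde Y=u(r',O)+3\beta(O)\le7B. \tag{12}$$

We may regard $O$ as chosen by a randomized policy that sees only $r'$. On seeing $r_m'$, it draws $r_m$ from its conditional law and passes that to the original policy. Let $Q$ and $P$ be the laws of this new policy's transcript, including its random seeds, when its inputs have laws $\pi_m'$ and $\pi_m$ respectively. The right side of (12) is computed under $Q$, and
$$\Lambda=\frac{dQ}{dP}=\prod_{m\in O}(1+h_m(r_m')).$$

*Step 2: the likelihood ratio is close to one.* For $|h|\le1/\lambda$ and $\lambda\ge10$, the second derivatives of $(1+h)^{\pm\lambda}$ are at most $4\lambda^2$. Since $\mathbb E_{\pi_m}h_m=0$, Taylor's theorem gives
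$$\mathbb E_{\pi_m}(1+h_m)^{\pm\lambda}\le\exp(2\lambda^2\mathbb E_{\pi_m}h_m^2).$$
By Lemma 4 and (5), every feasible $O$ satisfies
$$\sum_{m\in O}\mathbb E_{\pi_m}h_m^2\le\frac{144\ell^2}{n_0}\le\frac\theta{5\lambda}.$$
Along the policy's choices, the running product of $(1+h_m)^{\pm\lambda}\exp(-2\lambda^2\mathbb E_{\pi_m}h_m^2)$ is a $P$-supermartingale. Hence $\mathbb E_P\Lambda^{\pm\lambda}\le e^{0.4\lambda\theta}$. Also,
$$(|\Lambda-1|-\theta)_+\le\Lambda\mathbf 1\{\Lambda>1+\theta\}+\mathbf 1\{\Lambda<1-\theta\}\le(1+\theta)^{-\lambda}(2\Lambda^\lambda+\Lambda^{-\lambda}).$$
Since $\ln(1+\theta)\ge0.9\theta$, we obtain $\xi\le3e^{-\lambda\theta/2}=3e^{-\ell}$. Lemma 2 now gives
$$\Psi_\eta^Q(\tilde Y)\le\Psi^P(\tilde Y)+21Be^{-\ell}\le\Psi^P(\tilde Y)+1/T. \tag{13}$$

*Step 3: apply the offline guarantee.* Under $P$, $\tilde Y$ is the reward of an adaptive policy in the instance given to Algorithm 1. By Theorem 1,
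$$\Psi^P(\tilde Y)\le\mathbb E_S\big[\mathbb E_{r\sim\pi}u(r,S)+3\beta(S)\big]+1/T. \tag{14}$$
For each feasible $S$, the inequalities $G_m\le\bar G_m$ and the bias bound give
$$\mathbb E_{r\sim\pi}u(r,S)\le\mathbb E_{r\sim\bar\nu}u(r,S)\le\mathbb E_{r\sim\nu}u(r,S)+\beta(S).$$
Combine this with (12)–(14) and take the supremum over policies. □

Whether (10) holds in a round is determined before the learner acts. Each round has expected regret at most $B$. By Lemma 3, the rounds in which (10) fails therefore contribute at most $1$ in total.

*Proof of Theorem 2.* Scale so that $u^{\max}=1$. If $K>T$ the bound is trivial, so assume $K\le T$.

An exploration round has regret at most $1\le n_0\min\{1,W(S^t)\}$. In an exploitation round, $\beta(S^t)=n_0W(S^t)$ and $W(S^t)\le1$. By Lemma 5,
$$R_\eta(T)\le4n_0\,\mathbb E\sum_t\min\{1,W(S^t)\}+3.$$
Split the sum by context. The first round in which a context is chosen contributes at most $1$. A later round that raises its count from $n$ to $n+k$ contributes at most
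$$\min(1,k/n)\le\log_2\frac{n+k}n.$$
The sum is thus at most $K(1+\log_2N)\le K\ell$, and $R_\eta(T)\le4n_0K\ell+3$. □

*Proof of Theorem 3.* In an exploration round, the regret is at most the rank of the matroid, which is the number of arms played. These rounds cost at most $k_0+B=O(n_0B)$ in total.

In an exploitation round, an arm using level $j$ has $\beta_m\le(1+LD^{\alpha/2})2^{-j\alpha}+1/N$. By Lemma 5, it remains to bound the sum of $2^{-j\alpha}$ over all arms played in these rounds.

Arms using level $J$ contribute at most $N2^{-J\alpha}$. An arm using level $i-1<J$ lies in a level-$i$ cube that was unexplored at the start of the round. Each such cube receives at most $k_i+B\le2k_i$ plays of this kind. Level $i-1$ therefore contributes at most
$$2^{iD}\cdot2k_i\cdot2^{-(i-1)\alpha}\le4n_0\,2^{i(D-\alpha)}(B+2^{i\alpha})\le4n_0N2^{-J\alpha}.$$
The last step uses $D\ge\alpha$, $i\le J$ and (4). Since $J\le\ell$, the total is $O(n_0\ell N2^{-J\alpha})$.

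By maximality of $J$, either $2^{(J+1)D}>T/2$ or $2^{(J+1)(D+\alpha)}>N/2$. Hence
$$N2^{-J\alpha}\le4\max\{BT^{1-\alpha/D},\,N^{D/(\alpha+D)}\}.$$
Substituting the values of $n_0$ and $\ell$ proves the theorem. □

## C Proofs of Theorems 4 and 5

Both proofs use the following construction. Let $g$ be a multiple of an integer $A$. Divide the grid $\{0,1/g,\dots,(g-1)/g\}^D$ into groups of $A$ points. In each group, independently choose one *good* point uniformly at random. Set
$$\delta=\min(L,1)\,g^{-\alpha},\qquad \mu(x)=\mu_0+\max_{x'\text{ good}}\big(\delta-L\|x-x'\|_2^\alpha\big)_+.$$
This function is $\alpha$-Hölder with constant $L$. It equals $\mu_0+\delta$ at good points and $\mu_0$ at the other grid points.

Qualities are Bernoulli with mean $\mu(x)$. The groups are presented in turn, each for at most $\tau=\lceil AT/g^D\rceil$ consecutive rounds. It suffices to bound the regret averaged over the random instance.

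*Proof of Theorem 4.* Take $A=\lceil4/\rho\rceil$, $\mu_0=0$ and $u(r)=\sum_mr_m$. Offer $B$ arms at each point of the current group, so that $\mathrm{OPT}^t=B\delta$.

Compare the real run with one in which all qualities of the current group are zero. In the latter run, the learner's choice is independent of the good point, so it picks at most $B/A$ good arms on average. The two runs have diverged before the current round with probability at most $(\tau-1)B\delta$.

Suppose $(\tau-1)B\delta\le\rho/4$. Then the real run picks at most $\rho B/2$ good arms on average, and the regret is at least $\rho BT\delta/2$. Two choices of $g$ meet this condition:

- For $g=A\lceil T^{1/D}\rceil$, we have $\tau=1$, and the regret is $\Omega(BT^{1-\alpha/D})$.
- For $g=A\lceil(4BT/\rho)^{1/(\alpha+D)}\rceil$, we have $(\tau-1)B\delta\le ABTg^{-\alpha-D}\le\rho/4$, and the regret is $\Omega((BT)^{D/(\alpha+D)})$.

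The better choice proves (a).

For (b), form $\lfloor K/A\rfloor$ groups of contexts, take $\delta=1$, and multiply the reward by $u^{\max}/B$. Present each group once, and use the zero reward in any remaining rounds. Each presented group costs at least $\rho u^{\max}/2$. □

The last proof hides an optimal set in the manner of Nemhauser and Wolsey [20].

*Proof of Theorem 5.* Put $q=2c+7$, so that $B_0=128(q+1)$. Take
$$A=2,\qquad g=2\big\lceil(8B_0T)^{1/(\alpha+D)}\big\rceil,\qquad \mu_0=B\delta/B_0.$$
The range of $B$ gives $\delta\le\mu_0\le1/4$. In each round, offer $M/2$ arms at each point of the current pair. Draw a fresh uniformly random set $O$ of $B$ good arms.

*The reward.* Let $\omega=1-1/B$. Define $\varphi(a)=\omega^a$ for $a\le q$, and $\varphi(a)=\omega^q(1-(a-q)/B)$ for $q\le a\le B$. This sequence is nonnegative, nonincreasing and convex, and $\varphi(a)\le\omega^a$. Consequently
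$$f_O(X)=\min\big\{\omega,\ 1-\varphi(|X\cap O|)\,\omega^{|X\setminus O|}\big\}$$
is monotone and submodular, with marginal values at most $1/B$. The reward
$$u(r)=B\int_0^1f_O(\{m:r_m>s\})\,ds$$
therefore satisfies Assumption 1 and the Lipschitz condition. Since $f_O(O)\ge1-q/B$, the best set earns at least $(B-q)(\mu_0+\delta)$.

*Queries do not find $O$.* Let $f_0(X)=\min\{\omega,1-\omega^{|X|}\}$. We have $f_O(X)=f_0(X)$ whenever $|X\cap O|\le q$ or $|X|\ge B^2$. For fixed $X$, the two thus differ with probability at most
$$\binom{B^2}{q+1}\Big(\frac{2B}M\Big)^{q+1}\le\Big(\frac{2B^3}M\Big)^{q+1}\le M^{-c-4}.$$

Consider the *null run*, in which all queries and rewards use $f_0$. Given the good points, this run is independent of the hidden sets. A query involves at most $M$ nonempty level sets and a play involves at most two. The run therefore involves at most $3M^{c+2}$ sets in all.

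It follows that the real run coincides with the null run except with probability $3M^{-2}$. Their expected total rewards differ by at most $3BT/M^2\le1$.

*Regret in the null run.* A set with $b$ good arms earns at most
$$B\mu_0(1-\omega^B)+B\delta(1-\omega^b).$$
Here $1-\omega^B\le1-1/e+1/B$. If $b\le B/2$, then $1-\omega^b\le1/2\le1-1/e-1/8$. The regret of the round is therefore at least
$$\frac{B\delta}8\mathbf 1\{b\le B/2\}-(q+1)(\mu_0+\delta)\ \ge\ \frac{B\delta}8\mathbf 1\{b\le B/2\}-\frac{B\delta}{64}.$$

Fix the good points of all other pairs. One observation distinguishes the two choices for the current pair with Kullback–Leibler divergence at most $2\delta^2/\mu_0$. At most $2BT/g^D$ observations of this pair precede the current round. The total divergence is thus at most $4B_0Tg^{-\alpha-D}\le1/2$, and Pinsker's inequality bounds the total variation distance by $1/2$.

The learner can pick more than $B/2$ arms from at most one of the two points. Hence $\Pr(b\le B/2)\ge1/4$, and each round has expected regret at least $B\delta/64$. The total regret of the real run is at least
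$$BT\delta/64-1=\Omega\big(BT^{D/(\alpha+D)}\big).\qquad\square$$
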